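# Local Consistency and Learning Schemes: An Exponential Gap between 1UIP and DECISION under Random Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeavons and Petke showed that if $k$-consistency refutes a constraint satisfaction instance, then a clause-learning SAT-solver with random branching refutes its direct encoding in $N^{O(k)}$ expected restarts, where $N$ is the number of Boolean variables. We prove a converse for the DECISION learning scheme. *Every* instance that needs consistency level $\kappa$, at least twice its arity, takes $N^{\Omega(\kappa)}$ conflicts once a suitable unsatisfiable instance on other variables is placed beside it, whatever the restart policy. The same holds for all asserting schemes if constraints may also be added to the instance itself. We then construct ternary instances of unbounded level that a 1UIP solver, restarting after each conflict, refutes with high probability in $N^3$ conflicts, whatever is placed beside them. Together these constructions give Boolean instances of bounded arity on which that solver needs polynomially many conflicts with 1UIP, but $2^{\Omega(\sqrt N)}$ with DECISION. For bounded arity and domain size, this gap is optimal up to a polylogarithmic factor in the exponent.

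## 1. Introduction

There are few guarantees for clause-learning SAT-solvers that do not assume an ideal branching strategy. Atserias, Fichte, and Thurley (2011) showed that random branching suffices for formulas with narrow resolution refutations. Jeavons and Petke (2012) carried this over to constraint satisfaction: on the direct encoding, a randomly branching solver simulates $k$-consistency in $N^{O(k)}$ expected restarts. Their guarantee is robust, because it applies whenever some *part* of the instance fails the $k$-consistency test.

The exponent must grow linearly with $k$ in the worst case, since some formulas of width $k$ have no resolution refutations shorter than $N^{\Omega(k)}$ (Atserias, Lauria, & Nordström, 2016). This says nothing about instances that need a high level of consistency and yet have short refutations, such as those of Bonet and Galesi (2001). Jeavons and Petke end by observing that real solvers often seem to do better than local consistency. Can their guarantee be extended to any such instances?

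In this paper we show that the answer depends on the learning scheme. For DECISION, the scheme with the best bounds in their analysis, no class of bounded arity and unbounded consistency level has a polynomial guarantee that survives the addition of unrelated constraints (Theorem 2). For 1UIP, the scheme used in practice, such classes exist (Theorem 3). As a consequence, a solver that branches at random and restarts after each conflict can slow down from polynomially many conflicts to $2^{\Omega(\sqrt N)}$ when 1UIP is replaced by DECISION. On a second family, easy for the same 1UIP solver, DECISION needs $2^{\Omega(N^{1/3})}$ conflicts under every restart policy (Theorem 4). For bounded arity and domain size the first gap is nearly the largest possible (Theorem 5).

The practical advantage of 1UIP was reported by Zhang, Madigan, Moskewicz, and Malik (2001), but we know of no earlier superpolynomial separation of these two schemes under random branching. With ideal branching and restarts there is none, since all asserting schemes then simulate resolution (Pipatsrisawat & Darwiche, 2011). The overhead found by Vinyals, Li, Fleming, Kolokolova, and Ganesh (2023) is polynomial, and affects both schemes. The closest result is that of Mull, Pang, and Razborov (2019). With a fixed variable order, and with nondeterministic control over the solver's other actions, they show that DECISION corresponds to ordered resolution, whereas a scheme that learns the first available clause corresponds to general resolution. Here the solver has no such guidance. Samar, Vinyals, and Ganesh (2026) go beyond bounded width in a different way, by analysing a deterministic branching heuristic on the ordering principle.

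We borrow three ideas. The use of a hard subformula to distract a solver appears in the work of Vinyals (2020). Adding variables that point to the clauses of a known refutation is the proof trace extension of Beame, Kautz, and Sabharwal (2004). Measuring progress by absorption follows Atserias et al. (2011) and Pipatsrisawat and Darwiche (2011).

## 2. Preliminaries

### 2.1 Constraint Satisfaction Problems and Consistency Levels

A CSP instance $P$ has finitely many variables $v$, each with a finite non-empty domain $D_v$, and a set of constraints. Each constraint specifies the allowed assignments to some non-empty set of variables, and the size of the largest such set is the *arity* of $P$. The instance is *Boolean* if every domain is $\{0,1\}$. A *partial solution* is a partial assignment $f$ that satisfies all constraints whose variables lie in $Dom(f)$.

An *extension* of $P$ is any instance obtained by adding variables and constraints. We write $P+Q$ for the union of two instances on disjoint sets of variables.

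**Definition 1** *A **$k$-strategy** for $P$ is a non-empty family $H$ of partial solutions, each on at most $k+1$ variables, which is closed under restriction, and in which every member on at most $k$ variables can be extended, within $H$, to any further variable. The **level** $\kappa(P)$ of an unsatisfiable instance $P$ is the least $k$ for which $P$ has no $k$-strategy.*

The $k$-consistency closure of $P$ is empty exactly when $k\ge\kappa(P)$ (Kolaitis & Vardi, 2000; Jeavons & Petke, 2012, Lemma 1). The level is less than the number of variables, and passing to an extension cannot increase it.

### 2.2 The Direct Encoding and Inference Rules

The *direct encoding* $\Phi(P)$ has a Boolean variable $x_{va}$ for each $v$ and each $a\in D_v$. We write $\|P\|$ for the number of these variables, and put $X(f)=\{x_{vf(v)} : v\in Dom(f)\}$. There are three kinds of clause:

- the at-least-one clauses $\bigvee_{a\in D_v}x_{va}$;
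- the at-most-one clauses $\neg x_{va}\vee\neg x_{vb}$, for $a\ne b$;
- a clause $\bigvee_{x\in X(f)}\neg x$ for each assignment $f$ that a constraint disallows.

A clause is *negative* if all its literals are negative. A partial assignment $f$ *falsifies* a negative clause if all its variables lie in $X(f)$.

On this encoding, *negative-hyper-resolution* infers $\bigvee_{b\in D_w}E_b$ from the at-least-one clause for $w$ and negative clauses $E_b\vee\neg x_{wb}$, one for each $b\in D_w$. A *refutation* of length $m$ is a sequence $C_1,\dots,C_m$ of clauses inferred in this way from $\Phi(P)$ and earlier members, with $C_m$ empty. Its *width* is the size of the largest $C_i$.

A consistent set of literals is *closed* for a set of clauses $\Delta$ if every clause of $\Delta$ has either a true literal or two unassigned literals. We write $U_\Delta(A)$ for the least closed set containing $A$, and put $U_\Delta(A)=\bot$ if there is none. Unit propagation from $A$, in any order, computes $U_\Delta(A)$, and reaches a conflict exactly when this is $\bot$. If $\bot$ is regarded as larger than every set, then $U_\Delta(A)$ is monotone in both $\Delta$ and $A$.

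### 2.3 Randomised SAT-Solvers

A *solver* keeps a database $\Delta$, initially the direct encoding, from which it never deletes. It also keeps a *state*, which is a sequence of decisions and implied literals. The *decision level* of a literal is the number of decisions up to and including it. On an unsatisfiable input the solver repeatedly takes the first applicable step below.

1. **Conflict.** Suppose the state falsifies a clause. If it contains no decision, report unsatisfiability. Otherwise the *learning scheme* starts from a falsified clause and repeatedly resolves it with the reason for an implied literal whose negation it contains. If the result is empty, report unsatisfiability. If not, it must be *asserting*: one of its literals was falsified at a positive decision level higher than all the others. Add this clause to $\Delta$. Then either *restart*, by emptying the state, or *return* to some level $h$, by deleting all higher levels. Any $h$ that unassigns exactly that one literal of the clause is allowed.
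2. **Propagation.** If a clause has one unassigned literal and all its others are false, append that literal, with the clause as its *reason*.
3. **Decision.** Choose an unassigned variable uniformly at random and set it TRUE.

The DECISION scheme resolves until only negated decisions remain. The 1UIP scheme resolves on the most recently assigned variable until just one literal of the current level remains.

All unspecified choices may depend on the past in any way. Returning to the lowest allowed level is ordinary backjumping. With DECISION, returning to the highest allowed level reverses the last decision responsible for the conflict, as in Algorithm 1 of Jeavons and Petke. A solver is **rapid** if it restarts after every conflict. We call the part of a run between consecutive restarts an *epoch*.

We use three standard facts.

- **(F1)** Just before a decision, the state is $U_\Delta(A)$, where $A$ is the set of decisions it contains.
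- **(F2)** Each learnt clause $C$ satisfies $U_\Delta(\neg C)=\bot$ just before it is added, where $\neg C$ is the set of negations of its literals. Any sequence of $t$ clauses over $n$ variables that can be added one by one with this property, and that ends in the empty clause, yields a resolution refutation with at most $nt$ steps (see Beame et al., 2004).
- **(F3)** On $P+Q$, the clauses involved in any one conflict all belong to the same summand. Hence the database and the state split into a $P$-part and a $Q$-part, which propagate independently.

The following collects Theorems 1–3 of Jeavons and Petke in the form we need.

**Theorem 1** *(Jeavons & Petke, 2012) Let $k\ge1$. An unsatisfiable instance $P$ has $\kappa(P)\le k$ if and only if $\Phi(P)$ has a negative-hyper-resolution refutation of width at most $k$. Its length $m$ may be taken to be at most $(\|P\|+1)^k$. In that case, on any extension of $P$ with $N$ Boolean variables, a rapid solver makes at most $mk^2N^{k+1}$ expected restarts, and at most $mN^k$ if it uses DECISION.*

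## 3. $k$-Consistency and the DECISION Scheme

We first show that the exponent in Theorem 1 has the right order for each individual instance whose level is at least twice its arity.

**Theorem 2** *There are constants $\gamma>0$ and $N_0$ with the following property. Let $P$ be an unsatisfiable instance whose level $\kappa$ is at least twice its arity. Then $P$ has an extension $\bar P$, on the same variables and of arity at most $\kappa/2$, such that for every $N\ge\max(N_0,\|P\|^4)$ there is an unsatisfiable Boolean instance $Q$ of arity 3, with $\|P+Q\|\le N$, for which:*

*(a) any solver using DECISION needs more than $N^{\gamma\kappa}$ conflicts on $P+Q$, with probability at least $9/10$;*

*(b) any solver, with any learning scheme, needs more than $N^{\gamma\kappa}$ conflicts on $\bar P+Q$, with probability at least $9/10$.*

*For rapid solvers we may take $\gamma=1/2$, provided that $N$ is sufficiently large in terms of $P$.*

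The proof has two parts. Lemmas 1 and 2 show that the solver cannot refute $P$ unless it holds more than $\kappa/2$ decisions on $P$ at once. Lemmas 3–5 construct an instance $Q$ that makes this unlikely.

Throughout this section, put $p=\|P\|$, $j=\lfloor\kappa/2\rfloor$ and $J=j+1$. The arity of $P$ is at most $j$. Since $2j-1<\kappa$, we can fix a $(2j-1)$-strategy $H$ for $P$. We obtain $\bar P$ by adding, on each non-empty set of at most $j$ variables, a constraint that allows only members of $H$. We refer to the two situations in Theorem 2 as *settings* (a) and (b). In both, decisions and conflicts in the first summand are called $P$-decisions and $P$-conflicts.

**Lemma 1** *Let $\Delta$ consist of $\Phi(P)$ and some negative clauses, each with at most $j$ literals, that no member of $H$ falsifies. Then $U_\Delta(X(f))\ne\bot$ for every $f\in H$ with $|Dom(f)|\le j$.*

*Proof.* Let $B_v$ be the set of values given to $v$ by members of $H$ that extend $f$. It is non-empty, because $j\le 2j-1$. The set
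$$S=\{\neg x_{vb}: b\notin B_v\}\cup\{x_{vb}: B_v=\{b\}\}$$
is consistent, contains $X(f)$, and is closed for the at-least-one and at-most-one clauses.

Every other clause of $\Delta$ has the form $\neg x_{v_1b_1}\vee\dots\vee\neg x_{v_tb_t}$ with $1\le t\le j$, and no member of $H$ falsifies it. Suppose that under $S$ it has no true literal and at most one unassigned literal. After renumbering, $b_1\in B_{v_1}$, and $B_{v_i}=\{b_i\}$ for $i>1$. Extend $f$ within $H$ by $v_1\mapsto b_1$, and then to $v_2,\dots,v_t$ in turn. This is possible because each step starts from at most $j+t-1\le2j-1$ variables. The resulting member of $H$ falsifies the clause, a contradiction. Hence $S$ is closed for $\Delta$. □

We say that a run *breaks through* when its state first contains $J$ $P$-decisions.

**Lemma 2** *Let $Q$ be any instance. Before the run breaks through, no $P$-conflict leads to a report of unsatisfiability in setting (a), and no $P$-conflict occurs at all in setting (b).*

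*Proof.* By (F1) and the at-most-one clauses, the $P$-decisions in a state always describe a partial assignment.

In setting (a), we show by induction that the $P$-part $\Delta$ of the database satisfies the hypothesis of Lemma 1. A $P$-conflict produces a clause $\bigvee_{x\in X(f)}\neg x$, where $|Dom(f)|\le j$ and, by (F2), $U_\Delta(X(f))=\bot$. By Lemma 1, $f\notin H$. So no member of $H$ extends $f$, and the hypothesis is preserved. The empty assignment belongs to $H$, so we always have $U_\Delta(\emptyset)\ne\bot$, which rules out a report of unsatisfiability.

In setting (b), the $P$-part of the database is $\Phi(\bar P)$ until the first $P$-conflict, and Lemma 1 applies to it. Suppose the $P$-decisions describe $f\in H$, with $|Dom(f)|<j$. If $v\notin Dom(f)$ and $f\cup\{v\mapsto b\}\notin H$, then a clause of $\Phi(\bar P)$ makes $x_{vb}$ false before the next decision. Hence the $P$-decisions always describe a member of $H$, and Lemma 1 excludes a $P$-conflict. □

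The instance $Q$ must be hard to refute, and it must always have many unassigned variables to attract the solver's decisions.

**Lemma 3** *There are constants $0<\epsilon\le1$ and $L_0$ such that, for each $L\ge L_0$, some 3-CNF formula $G_L$ on variables $y_1,\dots,y_L$ has both of these properties:*

1. *every assignment to at least $L/2$ variables falsifies a clause;*
2. *every resolution refutation has more than $L\,2^{\epsilon L}$ steps.*

*Proof.* Choose $200L$ clauses independently and uniformly, each on three distinct variables. For large $L$, a fixed assignment to at least $L/2$ variables falsifies a random clause with probability at least $\binom{\lceil L/2\rceil}{3}/\big(8\binom L3\big)\ge1/100$. So the first property fails with probability at most $3^Le^{-2L}$, which tends to 0.

Chvátal and Szemerédi (1988) proved that, for each fixed integer $r\ge6$, there is $\delta>0$ such that a random 3-CNF formula with $rL$ clauses needs resolution refutations of length at least $(1+\delta)^L$, with probability tending to 1. This gives the second property. □

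**Definition 2** *The Boolean instance $Q(L,s)$ has variables $y_{i,r}$ for $1\le i\le L$ and $1\le r\le s$. It has the constraints $y_{i,r}=y_{i,r+1}$ for $r<s$, and a constraint for each clause of $G_L$, imposed on the variables $y_{i,1}$. The $2s$ Boolean variables that encode $y_{i,1},\dots,y_{i,s}$ form a **block**.*

**Lemma 4** *Let $Q=Q(L,s)$. In either setting:*

1. *just before each decision, every block is wholly assigned or wholly unassigned, and fewer than $L/2$ blocks are assigned;*
2. *given the past, each decision is a $P$-decision with probability at most $\rho=p/(Ls)$;*
3. *no $Q$-conflict among the first $2^{\epsilon L}$ conflicts leads to a report of unsatisfiability.*

*Proof.* Assigning any variable of a block assigns the whole block by propagation. In a closed state, the assigned blocks describe an assignment that falsifies no clause of $G_L$. This proves (1). More than $Ls$ variables of $\Phi(Q)$ are therefore unassigned, which proves (2).

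For (3), suppose the $t$-th conflict is a $Q$-conflict that ends the run. The non-empty learnt $Q$-clauses, followed by the empty clause, form a sequence of at most $t$ clauses as in (F2). Replace the Boolean variables that encode $y_{i,r}=1$ and $y_{i,r}=0$ by $y_i$ and $\neg y_i$ respectively, and discard tautologies. This turns $\Phi(Q)$ into $G_L$. The preimage of a closed set under this substitution is closed, so the sequence keeps the property in (F2). Hence $G_L$ has a refutation with at most $Lt$ steps, and $t>2^{\epsilon L}$. □

A solver that does not restart can keep its $P$-decisions while it tries again for more. The next lemma limits the benefit of doing so, by refining the usual lexicographic termination argument for clause learning.

**Lemma 5** *Let $Q=Q(L,s)$ and $T\le2^{\epsilon L}$. In either setting, the solver halts within $T$ conflicts with probability at most $T\theta$, where*
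$$\theta=\binom{L+J}{J}\rho^J\ \text{ for a rapid solver},\qquad \theta=2^L\binom{L+J}{J}\binom pJ\rho^J\ \text{ in general.}$$

*Proof.* By Lemmas 2 and 4, a run that halts within $T$ conflicts breaks through in one of its first $T$ epochs. It suffices to show that each epoch contains the breakthrough with probability at most $\theta$, given the past.

An epoch of a rapid solver has at most $L$ $Q$-decisions. If it contains the breakthrough, then $J$ of its first $L+J$ decisions are $P$-decisions. The first bound follows from Lemma 4(2).

For the general bound, give each decision the *label* $(u,t)$, where $u$ is the number of assigned blocks and $t$ is the number of assigned variables of $\Phi(P)$, just before it is made. While a decision remains in the state, the part of the state preceding it does not change. So along any state both coordinates are non-decreasing, $u$ increases after each $Q$-decision, and $t$ increases after each $P$-decision.

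The *address* of a decision consists of:

- the set of $u$-values of the $Q$-decisions preceding it in the state;
- the sequence of labels of the $P$-decisions preceding it in the state;
- its own label.

The address is known before the random choice is made. A $Q$-decision with value $u$ precedes a $P$-decision with label $(u',t')$ exactly when $u<u'$. Hence an address determines how the preceding $P$-decisions and $Q$-decisions are interleaved, and it determines the addresses of those $P$-decisions.

*Claim. Up to and including the breakthrough, different decisions in one epoch have different addresses.*

Suppose that $d$ and a later decision $d'$ have the same address. They then have the same decision level $g$. Let $d_1,\dots,d_g=d$ and $d'_1,\dots,d'_g=d'$ be the decisions in the state when $d$ and $d'$ are made. Let $h<g$ be the lowest level to which the solver returns between these two moments, and consider the first such return to $h$. Let $\ell$ be the literal of the learnt clause that it unassigns.

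Just before this return, $d_1,\dots,d_{h+1}$ are still in the state, and $\neg\ell$ has level greater than $h$. From then until $d'$, nothing is deleted from levels up to $h$. By (F1), the part of the state preceding $d'_{h+1}$ therefore contains $\ell$, as well as everything that preceded $d_{h+1}$.

If $\ell$ belongs to $Q$, its block was unassigned before $d_{h+1}$ and is assigned before $d'_{h+1}$. These two decisions then have different $u$-values, which contradicts the equality of the addresses.

If $\ell$ belongs to $P$, then we are in setting (a), by Lemma 2, and so $\neg\ell$ is a decision. Let $e>h$ be least such that $e=g$ or $d_e$ is a $P$-decision. Equality of the addresses implies that $d_e$ and $d'_e$ have the same $t$-value. Let $S$ and $S'$ be the $P$-parts of the states just before these two decisions. By (F1), both are obtained by propagation from the $P$-decisions among $d_1,\dots,d_h$. The database only grows, so $S\subseteq S'$, and we have seen that $\ell\in S'$.

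The decision $\neg\ell$ was made no earlier than $d_e$, since otherwise it would be one of the $Q$-decisions $d_{h+1},\dots,d_{e-1}$. By (F1), the state contained $S$ when $\neg\ell$ was chosen, so $\ell\notin S$. Thus $|S|<|S'|$, and the $t$-values differ. This contradiction proves the claim.

At the breakthrough, the address of the last $P$-decision determines the addresses of all $J$ of them. There are at most $2^L$ choices for its set of $u$-values, at most $\binom{L+J}{J}$ for the non-decreasing $u$-values of the $J$ labels, and at most $\binom pJ$ for their strictly increasing $t$-values. By the claim, each address is used at most once. So, by Lemma 4(2), a given list of $J$ addresses all receive $P$-decisions with probability at most $\rho^J$. A union bound completes the proof. □

*Proof of Theorem 2.* Take $Q=Q(L,s)$, with $L=\lfloor (J\log_2N)/16\rfloor$ and $s=\lfloor N/(4L)\rfloor$. We have $J\le p\le N^{1/4}$. Hence, for $N$ above an absolute constant,
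$$L\ge L_0,\qquad L\ge (J\log_2N)/32,\qquad Ls\ge N/8,\qquad \|P+Q\|=p+2Ls\le N.$$
The general bound of Lemma 5 satisfies
$$\theta\le2^{2L+J}(8p^2/N)^J\le(16N^{-3/8})^J.$$
Put $T=2^{\epsilon L}$, so that $N^{\epsilon\kappa/64}\le T\le N^{J/16}$. Then $T\theta\le(16N^{-5/16})^J\le1/10$ for large $N$, and we can take $\gamma=\epsilon/64$.

For rapid solvers, fix $P$ and take instead $L=\lceil(\kappa\log_2N)/\epsilon\rceil$ and $T=N^{\kappa/2}$, again with $s=\lfloor N/(4L)\rfloor$. Now $\theta=O\big((\log N/N)^J\big)$ and $J\ge(\kappa+1)/2$, so $T\theta$ tends to 0. □

Thus, for a rapid DECISION solver and each fixed such $P$, the worst case over all instances $P+Q$ has an exponent between $\kappa/2$ and $\kappa$.

Call a solver *fast* on a family of instances if it halts on each, with probability at least $1/2$, within a number of conflicts bounded by one polynomial in the number of Boolean variables. Theorems 1 and 2, with Markov's inequality, give the following.

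**Corollary 1** *Let $\mathcal C$ be a class of unsatisfiable instances of bounded arity.*

1. *A rapid solver is fast on the family of all extensions of members of $\mathcal C$ if and only if $\kappa$ is bounded on $\mathcal C$.*
2. *A rapid solver using DECISION is fast on the family of all instances $P+Q$ with $P\in\mathcal C$ if and only if $\kappa$ is bounded on $\mathcal C$.*

## 4. Negative-Hyper-Resolution and the 1UIP Scheme

We now show that part 2 of Corollary 1 is false for 1UIP. The reason is that 1UIP can learn a wide clause from a few decisions, without recording the decisions that led to it.

**Example 1** *Take Boolean variables $u,v,w,y,z$. Let one constraint on $u,v,w,y$ disallow both assignments with $u=v=w=1$. Let two more say that $z=1$ implies $u=1$, and that $z=1$ implies $v=1$. Deciding $x_{z1}$ and then $x_{w1}$ gives a conflict. DECISION learns $\neg x_{z1}\vee\neg x_{w1}$, which is useless when $z=0$. In contrast, 1UIP learns $\neg x_{u1}\vee\neg x_{v1}\vee\neg x_{w1}$.*

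*If the decisions come in the opposite order, both schemes learn $\neg x_{z1}\vee\neg x_{w1}$. After that, the first order can never occur.*

So a variable like $z$ can guide 1UIP to a chosen clause, but random branching may spoil it first. We therefore supply more guides than the solver has time to spoil. To keep the number of variables small, each guide is a *set* of variables.

Fix an instance $P$, with $p=\|P\|$, and a negative-hyper-resolution refutation $C_1,\dots,C_m$ of $\Phi(P)$, of any width. A *task* of $C_i$ is a pair $(A,x)$, where $\neg x$ is a literal of $C_i$ and $A$ is the set of the other variables of $C_i$. There are at most $K=mp$ tasks. Choose integers $c\ge2$ and $M\ge\max(p,2c)$ such that
$$B:=\binom Mc\ \ge\ 32\cdot6^{c+1}K^3pM. \tag{1}$$

**Definition 3** *The instance $P^*$ extends $P$ by $M$ new variables with domain $\{0,1\}$, called **selectors**. Each task is given $\lfloor B/K\rfloor$ sets of $c$ selectors, called its **guides**, and no set is given to two tasks. For each guide $\tau$ of a task $(A,x)$, and each $x_{va}\in A$, we add a constraint saying that if all selectors in $\tau$ are 1, then $v=a$.*

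This constraint is encoded by the *guide clauses* $\bigvee_{z\in\tau}\neg x_{z1}\vee\neg x_{vb}$, for $b\ne a$.

The construction does not change the level. Given a $k$-strategy for $P$, consider the assignments to at most $k+1$ variables that are 0 on selectors and restrict to a member of that strategy. They form a $k$-strategy for $P^*$. Hence $\kappa(P^*)=\kappa(P)$.

**Theorem 3** *Let $P^*$ be constructed as above, let $Q$ be any instance, and let $N=\|P^*+Q\|$. With probability at least $1-2e^{-mp^2}$, a rapid solver using 1UIP refutes $P^*+Q$ within $N^{c+1}$ conflicts.*

We prepare for the proof with three lemmas about runs of this solver. Call a clause *plain* if it uses only variables of $\Phi(P)$. Call it *marked* if it consists of literals on those variables together with $\neg x_{z1}$ for at least $c$ selectors $z$. These selectors form its *mark*. A guide is *spoilt* once it is the mark of some learnt clause.

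**Lemma 6** *For each selector $z$, the variable $x_{z1}$ becomes true only by a decision. Every clause learnt from a conflict in $P^*$ is plain or marked.*

*Proof.* Assume the second statement for all clauses learnt so far. Then $x_{z0}$ occurs only in $x_{z0}\vee x_{z1}$ and $\neg x_{z0}\vee\neg x_{z1}$, and $x_{z1}$ occurs positively only in the first of these. So $x_{z0}$ can become false only after $x_{z1}$ is true. The first clause is therefore never falsified, and never implies $x_{z1}$. When $x_{z1}$ is decided, $x_{z0}$ is unassigned, by (F1), and it cannot become true later in the epoch. So the second clause is never falsified either.

A falsified clause in $P^*$ is thus plain or marked. Its selector literals are negated decisions, so conflict analysis resolves only on variables of $\Phi(P)$. The reasons for these are plain or marked, and no selector literal is ever removed. □

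Let $\Pi$ denote the set of plain clauses currently in the database. A task $(A,x)$ is *complete* if $U_\Pi(A)=\bot$ or $\neg x\in U_\Pi(A)$. This is absorption, restricted to the plain clauses. A complete task stays complete.

**Lemma 7** *If $U_\Pi(\emptyset)\ne\bot$, then some incomplete task $(A,x)$ satisfies $U_\Pi(A\cup\{x\})=\bot$.*

*Proof.* Let $i$ be least such that $C_i$ has an incomplete task, or let $i=m$ if there is none. Let $Y$ be the set of variables of $C_i$, and suppose $U_\Pi(Y)\ne\bot$. Each negative premise $E_b\vee\neg x_{wb}$ of $C_i$ either belongs to $\Phi(P)$ or has only complete tasks. Since $E_b\subseteq C_i$, it follows that $\neg x_{wb}\in U_\Pi(Y)$ for every $b\in D_w$. This falsifies the at-least-one clause for $w$, a contradiction.

Hence $U_\Pi(Y)=\bot$. In particular $Y\ne\emptyset$, so $i<m$, and any incomplete task of $C_i$ will do. □

**Lemma 8** *Suppose that, at the start of an epoch, $\tau$ is an unspoilt guide of an incomplete task $(A,x)$. Put $X_\tau=\{x_{z1}:z\in\tau\}$.*

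1. *While all $P^*$-decisions lie in $X_\tau$, there is no conflict in $P^*$, and no member of $X_\tau$ is assigned by propagation.*
2. *Suppose also that $U_\Pi(A\cup\{x\})=\bot$, and that the first $c$ $P^*$-decisions are the members of $X_\tau$. Then propagation leaves $x$ unassigned. If $x$ is the next $P^*$-decision, the solver learns a plain clause that strictly enlarges $U_\Pi(A)$, possibly to $\bot$.*

*Proof.* Let $S$ consist of $U_\Pi(A)$ and the literals saying that the selectors in $\tau$ are 1 and all others are 0. This set is closed for the plain clauses, and satisfies the at-least-one and at-most-one clauses of the selectors. A clause with a mark other than $\tau$ mentions a selector outside $\tau$, so $S$ satisfies it.

Since $\tau$ is unspoilt, a clause with mark $\tau$ is a guide clause. It contains a literal $\neg x_{vb}$ for which $x_{va}\in A$ and $b\neq a$, and this literal lies in $U_\Pi(A)$ by an at-most-one clause. Hence $S$ is closed for the $P^*$-part of the database. Propagation from any subset of $X_\tau$ stays inside $S$, and this, with Lemma 6, proves (1).

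Once all of $X_\tau$ is decided, the guide clauses and at-least-one clauses make all of $A$ true. The state restricted to the variables of $\Phi(P)$ therefore contains $U_\Pi(A)$. It lies inside $S$, so it equals $U_\Pi(A)$. This set does not contain $\neg x$, because the task is incomplete. It does not contain $x$, because $U_\Pi(A\cup\{x\})=\bot$.

Deciding $x$ now gives a conflict. The clauses with mark $\tau$ were satisfied at earlier levels. Every other marked clause contains a literal $\neg x_{z1}$ with $z\notin\tau$, which is not false, by Lemma 6. So no marked clause is falsified, and none is the reason for a literal of $\Phi(P)$ at the current level.

The 1UIP scheme uses only the falsified clause and reasons from the current level, so the learnt clause is plain. All but one of its literals are false in $U_\Pi(A)$, and the remaining one is unassigned there. Adding it to $\Pi$ therefore enlarges $U_\Pi(A)$. □

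*Proof of Theorem 3.* Call an epoch *live* if it starts with $U_\Delta(\emptyset)\ne\bot$. An epoch that is not live ends the run. At the start of each live epoch, fix a task $(A,x)$ as in Lemma 7. The epoch *succeeds* if it strictly enlarges $U_\Pi(A)$. Whenever this task is chosen, $U_\Pi(A)$ has at most $p-1$ literals, since $x$ is unassigned. Hence there are at most $p$ successes for each task, and at most $Kp$ in all.

Generate the decisions of an epoch from an infinite sequence of independent uniform *draws* from the $N$ variables, skipping those that are already assigned. Imagine playing only the draws in $Q$, and let $\omega$ be the position in the sequence at which they would cause a conflict, with $\omega=\infty$ if they never do. By (F3), a live epoch ends no later than position $\omega$, and can end earlier only through a conflict in $P^*$.

Call a live epoch *long* if at least $c+1$ draws before position $\omega$ lie in $P^*$. Put $N^*=\|P^*\|=p+2M\le3M$. Given the past, a live epoch is long with probability at least $(N^*/N)^{c+1}$. Being long depends only on which draws lie in $Q$ and on their values. So, conditional on the epoch being long, its draws in $P^*$ are still independent and uniform.

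Only long epochs can spoil a guide of an incomplete task. Indeed, any other epoch has at most $c$ $P^*$-decisions. If it spoils $\tau$, these decisions are exactly $X_\tau$, by Lemma 6, and they cause a conflict in $P^*$. By Lemma 8(1), the task of $\tau$ was already complete.

Put $R=\lfloor B/(4K)\rfloor$. Each epoch spoils at most one guide. During the first $R$ long epochs, the chosen task therefore has at least $\lfloor B/K\rfloor-R\ge B/(2K)$ unspoilt guides. By Lemma 8, a long epoch succeeds if its first $c$ draws in $P^*$ are the members of $X_\tau$, for one such guide $\tau$, and the next is $x$. Given the past and that the epoch is long, this has probability at least
$$\frac{B}{2K}\cdot\frac{c!}{(3M)^{c+1}}\ \ge\ \frac{(M/2)^c}{2K(3M)^{c+1}}\ =\ \frac1{6^{c+1}KM}\ =:\ q.$$
Since $R\ge B/(8K)$, condition (1) gives $Rq\ge4Kp$.

If the solver does not halt within $N^{c+1}$ conflicts, then its first $N^{c+1}$ epochs are live. In that case, either fewer than $R$ of them are long, or the first $R$ long epochs include at most $Kp$ successes. We bound each event by comparison with a binomial variable. By Chernoff's inequality, such a variable with mean $\mu$ is at most $\mu/4$ with probability at most $e^{-\mu/4}$.

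For the first event the mean is $(N^*)^{c+1}\ge B\ge4R$, and for the second it is $Rq\ge4Kp$. The total probability is at most $e^{-R}+e^{-Kp}\le2e^{-mp^2}$. □

## 5. 1UIP and DECISION

To apply these results we need short refutations together with a high level. Bonet and Galesi (2001) constructed unsatisfiable 3-CNF formulas $F_n$ on $\Theta(n^2)$ variables that have resolution refutations of polynomial length, but whose resolution refutations all have width $\Omega(n)$.

Let $P_n$ be the Boolean instance with one constraint for each clause of $F_n$. Identify the literal $v$ with $\neg x_{v0}$, and $\neg v$ with $\neg x_{v1}$. Resolution steps then correspond exactly to negative-hyper-resolution steps. The at-most-one clauses correspond to tautologies, which can be removed from a refutation without increasing its width. So $\Phi(P_n)$ has a refutation of length $m=n^{O(1)}$, and $\kappa(P_n)=\Omega(n)$ by Theorem 1.

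With $c=2$, condition (1) holds for some $M=O(m^3p^4)$. Theorem 3 then gives the promised contrast with Corollary 1.

**Corollary 2** *There are Boolean instances $P^*$ of arity 3 and unbounded level such that, for every $Q$, a rapid solver using 1UIP refutes $P^*+Q$ within $\|P^*+Q\|^3$ conflicts, with probability at least $9/10$.*

A larger value of $c$ needs fewer selectors, and so gives a larger gap.

**Theorem 4** *There are two infinite families of unsatisfiable Boolean instances of bounded arity with the following properties, where $N$ is the number of variables in the direct encoding.*

1. *On both families, a rapid solver using 1UIP needs $N^{O(1)}$ expected conflicts.*
2. *On the first family, a rapid solver using DECISION needs $2^{\Omega(\sqrt N)}$ conflicts, with probability $1-2^{-\Omega(\sqrt N)}$.*
3. *On the second family, any solver using DECISION, whatever its restart policy, needs $2^{\Omega(N^{1/3})}$ conflicts, with probability $1-2^{-\Omega(N^{1/3})}$.*

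*Proof.* Let $p=\|P_n\|=\Theta(n^2)$, and fix an integer $b$ with $m\le p^b$ for all large $n$. Take $M=p$ and $c=3b+6$. The right-hand side of (1) is $O(p^{3b+5})$, so (1) holds for large $n$. The instance $P_n^*$ has arity at most $c+1$, level $\Omega(n)$, and $p^*=3p$ Boolean variables. For large $n$, Lemma 5 therefore applies to it, with $J=\lfloor\kappa(P_n)/2\rfloor+1=\Omega(n)$.

Both families consist of instances $P_n^*+Q(J,s)$.

For the first, take $s=\lceil16p^*/J\rceil$. Then $N=O(n^2)$ and $\rho\le1/16$, so for a rapid solver
$$\theta\le\binom{2J}{J}16^{-J}\le4^{-J}.$$

For the second, take $s=\lceil100(p^*/J)^2\rceil$. Then $N=O(n^3)$ and $\rho\le J/(100p^*)$, so for any solver
$$\theta\le2^J\,4^J\left(\frac{ep^*}{J}\right)^J\left(\frac{J}{100p^*}\right)^J\le4^{-J}.$$

In each case, the DECISION solver halts within $2^{\epsilon J}$ conflicts with probability at most $2^{-J}$. This proves (2) and (3).

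A rapid 1UIP solver never learns the same clause twice, because that clause would have propagated before the last decision. So it meets at most $3^N$ conflicts. By Theorem 3, the expected number is at most $N^{c+1}+2e^{-mp^2}3^N$. The second term tends to 0, since $p^2=\Omega(n^4)$ and $N=O(n^3)$. This proves (1). □

The exponent $\sqrt N$ cannot be improved by more than a factor of $O(\log^{3/2}N)$.

**Theorem 5** *Fix bounds on the arity and the domain size, and let $N=\|P\|$. If some run of some solver refutes $P$ with $N^{O(1)}$ conflicts, then every rapid solver refutes $P$ with $2^{O(\sqrt N\log^{3/2}N)}$ expected conflicts.*

*Proof.* By (F2), $\Phi(P)$ has a resolution refutation of polynomial length. Ben-Sasson and Wigderson (2001) showed that a formula on $N$ variables, with clauses of size at most $w_0$ and a refutation of length $S$, has a refutation of width $w_0+O(\sqrt{N\log S})$. Hence $\Phi(P)$ has one of width $w=O(\sqrt{N\log N})$.

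We show that $\kappa(P)\le w$, following Atserias and Dalmau (2008). Suppose $H$ is a $w$-strategy. Say that $f$ *violates* a clause if it assigns every CSP variable mentioned there and makes every literal false, reading $x_{va}$ as $f(v)=a$. No member of $H$ violates a clause of $\Phi(P)$.

If $f\in H$ violates a resolvent, restrict $f$ to the at most $w$ variables it mentions, and extend the result within $H$ to the CSP variable resolved upon. This gives a member of $H$ that violates a premise. By induction, no member of $H$ violates the empty clause, which is impossible because $H$ is non-empty.

Theorem 1 now bounds the expected number of conflicts by $N^{O(w)}$. □

## 6. Conclusions

For classes of bounded arity, the hypothesis of Jeavons and Petke cannot be weakened if the guarantee is to hold in every extension of an instance. With DECISION it cannot be weakened even when the extra constraints share no variables with the instance. With 1UIP it can, and the resulting gap between the two schemes is nearly as large as the relation between resolution length and width allows. The experiments of Jeavons and Petke found similar restart counts for the two schemes on instances of small tree-width. This is consistent with our results, since both schemes are polynomial at any fixed level.

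Our instances are artificial. The guides are built from a known refutation, and the distracting instance $Q$ is itself unsatisfiable. We leave open whether $Q$ can be made satisfiable in Theorem 2, and whether the exponent $1/3$ in Theorem 4 can be raised to $1/2$. It also remains to be seen whether natural encodings contain variables that act as guides.
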